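# Nonconvex Variance-Reduction Rates Are Nearly Optimal Already for Losses with Two or Three Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The zeroth-order method ZONSPIDER has stated complexities $O(dn+d\sqrt n\,\epsilon^{-2})$ for finite sums and $O(d\epsilon^{-3})$ for expectations. In its test problems, each loss depends on the variable through one or two linear features, apart from a shared regularizer. We ask how much this structure can save for worst-case smooth losses.

In at least polylogarithmic dimension, finite sums with **two** features per loss require $\tilde\Omega(\sqrt n\,\epsilon^{-2})$ queries, for $n$ between polylogarithmic and nearly $\epsilon^{-4}$. Expectations with **three** features per loss require $\tilde\Omega(\epsilon^{-3})$ queries, even for Lipschitz losses. Both bounds hold for all randomized algorithms, even if gradients and feature maps are supplied. In that model, one feature fewer lowers each exponent by at least one.

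What can be saved in the finite-sum case is the factor $d$ on the leading term. With a bounded number of unknown features, $O(dn+\sqrt n\,\epsilon^{-2})$ exact function values suffice under generalized smoothness. For two or more features this is optimal up to logarithms when $\mathrm{polylog}(1/\epsilon)\le d\le\min\{n,\epsilon^{-2}\}$.

## 1 Introduction

We study the search for a point with $\|\nabla f(x)\|\le\epsilon$, where $f:\mathbb R^d\to\mathbb R$ has one of the forms

$$f(x)=\frac1n\sum_{i=1}^n f_i(x)\quad\text{(finite-sum case)},\tag{1}$$

$$f(x)=\mathbb E[f(x;\xi)]\quad\text{(expectation case)}.\tag{2}$$

We call $f_i$ and $f(\cdot;\xi)$ the *losses*. For smooth losses, SPIDER (Fang et al., 2018) uses $O(n+\sqrt n\,\epsilon^{-2})$ gradients for (1) and $O(\epsilon^{-3})$ for (2). The paper that introduced ZONSPIDER, cited below as [Z], gives these rates multiplied by $d$ for function-value queries under $(L_0,L_1)$-smoothness. It describes them as optimal.

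The test problems of [Z] have much more structure than its assumptions require. A phase retrieval loss depends on one linear form of $x$. Its robust regression loss depends on two, a prediction and a dual variable, once the shared regularizer is set aside.

There is reason to expect that this structure helps. For a single function of two variables, $O(\epsilon^{-1})$ values suffice (Hollender and Zampetakis, 2023). Randomized methods beat $\epsilon^{-2}$ polynomially for up to five variables (Ou et al., 2026). This suggests the following question.

> If every loss depends on only a few linear features, which parts of the rates $d\sqrt n\,\epsilon^{-2}$ and $d\epsilon^{-3}$ can be improved?

We find the exact number of features at which the powers of $\epsilon$ become unavoidable: two for (1) and three for (2). For (1) we also show that $d$ need only multiply $n$.

### 1.1 Related works

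The closest lower bounds are of two kinds.

The first kind allows large dimension and unrestricted losses. Peng et al. (2026) prove $\Omega(\sqrt n\,\epsilon^{-2})$ under individual smoothness. Arjevani et al. (2023) prove $\Omega(\epsilon^{-3})$ under mean-squared smoothness. Xia and Yuan (2026) show that dimension multiplies the cost of general zeroth-order problems.

The second kind treats one function in fixed dimension. The randomized exponent two holds in dimension seven (Zhou et al., 2026) and, up to logarithms, in dimension six, but not below (Ou et al., 2026). Our instances have the full variance-reduction complexity although each loss has only two or three effective variables.

Sums of this kind are called partially separable (Griewank and Toint, 1982). Colson and Toint (2005) exploit known structure of this kind without derivatives. Arora et al. (2023) study stationarity for one-feature losses under privacy constraints.

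We borrow several ideas:

- unpredictable paths (Benjamini et al., 1998), used for stationary points by Bubeck and Mikulincer (2020);
- resampling the tail of a path (Aaronson, 2006);
- storing descent at several scales, as the platforms of Zhou et al. (2026) also do;
- spreading a weak signal over many components (Peng et al., 2026).

Our contributions are the following.

1. We prove the two lower bounds (Theorems 1 and 2). The main new device is a system of low-dimensional variables joined by slack ropes.
2. We show that neither bound survives the removal of one feature (Theorem 4).
3. We determine the zeroth-order finite-sum complexity up to logarithms for each fixed number $r\ge2$ of features, in the parameter range of Theorem 3.

Table 1: Query bounds up to logarithms, with $L_0,L_1,\Delta,\sigma_0$ and $r$ fixed. The theorems give the assumptions and ranges.

| Problem | Features | Oracle | Bound | Source |
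|---|---|---|---|---|
| Finite sum | any | value | $O(dn+d\sqrt n\epsilon^{-2})$ | [Z] |
| Finite sum | $r\ge2$ | value | $\Theta(dn+\sqrt n\epsilon^{-2})$ | Theorem 3 |
| Finite sum | 2 | strong | $\Omega(\sqrt n\epsilon^{-2})$ | Theorem 1 |
| Finite sum, $L_1=0$ | 1 | strong | $O(n\epsilon^{-1})$ | Theorem 4 |
| Expectation | any | value | $O(d\epsilon^{-3})$ | [Z] |
| Expectation | 3 | strong | $\Omega(\epsilon^{-3})$ | Theorem 2 |
| Expectation, Lipschitz losses | 2 | strong | $O(d\epsilon^{-2})$ | Theorem 4 |

## 2 Preliminaries

Unmarked norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants. We write

$$T=L_0\Delta/\epsilon^2,\qquad \kappa=\sigma_0/\epsilon.$$

**Assumption 1** (generalized smoothness). *Every loss $g$ is differentiable and, whenever $\|x-x'\|\le1/(2L_1)$,*

$$\|\nabla g(x)-\nabla g(x')\|\le(L_0+L_1\|\nabla f(x)\|)\|x-x'\|.$$

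**Assumption 2** (initial gap). *$f(0)-\inf f\le\Delta$.*

**Assumption 3** ($r$ features). *Every loss has the form $\phi(Ax)$, with its own function $\phi$ and its own feature map $A\in\mathbb R^{r\times d}$.*

**Assumption 4** (expectation case only). *Every loss is $\sigma_0$-Lipschitz.*

**Remark 1.** Assumptions 1 and 2 are taken from [Z]. Assumption 4 implies its $(\sigma_0,\sigma_1)$-variance condition for every $\sigma_1$. Our hard instances have $L_1=0$, so the lower bounds apply for all $L_1,\sigma_1\ge0$.

**Definition 1** (oracles). *A query specifies a loss and a point. In case (2), it may use a fresh sample or any earlier one. The* value oracle *returns the exact value and does not disclose feature maps. The* strong oracle *discloses feature maps and returns the value and gradient.*

**Definition 2** (solving a class). *An algorithm solves a class if, on every instance, it outputs $x$ with $\|\nabla f(x)\|\le\epsilon$ with probability at least $2/3$.*

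The definition in [Z] also accepts a small function gap. We use only the gradient criterion, on which its proofs are based.

## 3 Hard instances and proposed method

### 3.1 The hard function

Fix $r\in\{2,3\}$ and a sufficiently large integer $m$, and put $D=4^m$. We write $\mathrm{poly}$ for a factor of the form $Cm^C$, which may change between occurrences.

#### 3.1.1 Pegs, hooks and ropes

We place wells, called *pegs*, at several scales along a hidden path in $\mathbb R^r$. Variables called *hooks* sit in the pegs and store the descent made so far.

In the plane, a peg of depth $w$ needs width $\sqrt w$, and such pegs will be about $w$ apart. Each scale therefore covers only constant area per unit length of path. This is why two features suffice.

**The tour.** Traverse the complete 4-ary tree of height $m$ depth first, starting and ending at the root. Each leaf is visited once and each internal node five times. Number the visits $1,\dots,N$.

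Let $k_j$ be the height of visit $j$, and let $i_j$ count the leaves among visits $1,\dots,j$. Consecutive heights differ by one. Set

$$w_j=4^{k_j},\qquad \rho_j=\begin{cases}2^{k_j},&r=2,\\1,&r=3,\end{cases}\qquad t_1=0,\quad t_{j+1}=t_j+\rho_j.$$

For $j<N$, let $\pi(j)$ be the next visit to the same node, or $j+1$ if there is none. Define

$$M_j=2w_j+\sum_{i:\pi(i)=j}M_i.$$

Fix a smooth nondecreasing function $\varsigma$ that equals $0$ below $-1/8$, equals $1$ above $9/8$, and equals $\frac1{16}+\frac78s$ for $s\in[0,1]$. With the convention $\varsigma_{\pi(N)}=0$, put

$$\varsigma_j(t)=\varsigma\Big(\frac{t-t_j}{\rho_j}\Big),\qquad S=\sum_jw_j\varsigma_j,\qquad A_j=M_j(\varsigma_j-\varsigma_{\pi(j)}).$$

**The path.** Give each node $u$ an independent uniform vector $V_u\in[0,1]^r$. Set $\gamma_0=0$ and

$$\gamma_i-\gamma_{i-1}=\frac{e_1}2+\frac1{2(m+1)}\sum_{u}V_u,$$

where $u$ runs over leaf $i$ and its ancestors. Each step lies in $[0,1]^r$ and has first coordinate at least $1/2$. Peg $j$ is centered at $p_j=\rho_j\lfloor\gamma_{i_j}/\rho_j\rfloor$, rounded coordinatewise.

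**The peg profile.** Let

$$b_0(z)=\exp\Big(1-\frac1{1-\|z\|^2/R^2}\Big)\quad\text{for }\|z\|<R,$$

and let $b_0=0$ elsewhere. Let $\chi$ be a $C^2$ function, bounded together with its first two derivatives, with $\chi(u)=((4u-1)/3)_+^3$ for $u\le1$. Put $\beta=\chi\circ b_0$.

Choose the integer constant $R$ so large that $\beta$ is 1-Lipschitz and $\beta(z)\ge1/2$ for $\|z\|\le50$. Since $\chi'\ge\chi$ on $(-\infty,1]$, differentiation gives

$$\|\nabla\beta(z)\|\ge\frac{\beta(z)\|z\|}{2R^2}.\tag{3}$$

**Hooks and ropes.** For each height create $100R$ hooks, and assign the visits of that height to them cyclically. There are $H=100R(m+1)$ hooks. Write $h(j)$ for the hook of visit $j$, and $w_h,\rho_h$ for the parameters of its height.

Hook $h$ is a variable $y_h\in\mathbb R^r$. There is also a hub $y_0\in\mathbb R^r$.

Let $\delta_h(t)=\min_{h(j)=h}|t-t_j|$. Mollify $\delta_h$ with a fixed kernel supported in $[-1,1]$, and add $1+\rho_h$ to obtain the rope length $\ell_h(t)$. Put $\ell_0(t)=\sqrt{1+t^2}$.

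Fix a smooth convex $\varphi$ that vanishes on $(-\infty,0]$ and has slope one on $[1,\infty)$. Define

$$\mathrm{Ro}(z,\ell)=\sum_{a=1}^r[\varphi(z_a-\ell)+\varphi(-z_a-\ell)],\qquad E(t)=\varphi(1-2t)+\varphi(1-2(t_{N+1}-t)).$$

With $\lambda=1/(100(H+1))$, set

$$\begin{aligned}G(t,y)={}&S(t)+E(t)-\sum_jA_j(t)\,\beta\Big(\frac{y_{h(j)}-p_j}{\rho_j}\Big)\\&+\lambda\,\mathrm{Ro}(y_0,\ell_0(t))+\lambda\sum_{h=1}^H\mathrm{Ro}(y_h-y_0,\ell_h(t)).\end{aligned}$$

**Lemma 1.** *There is $\epsilon_0=1/\mathrm{poly}$ such that $\|\nabla G(t,y)\|\le\epsilon_0$ implies*

$$\|y_{h(N)}-p_N\|\le R\rho_N.\tag{4}$$

See Appendix A for the proof.

#### 3.1.2 Removing the clock from the peg terms

The peg terms of one hook depend on $(t,y_h)$, which is one feature too many. Auxiliary variables remove this excess. Write $\Gamma_h=w_h/\rho_h^2$, which equals $1$ for $r=2$ and $w_h$ for $r=3$.

**Lemma 2.** *There is a function $F$ of $O(m^2)$ variables, including $(t,y)$, that is a sum of $n_0=O(m^3)$ terms of class $C^2$. Each term has at most $r$ features, and its feature map does not depend on the path. Moreover:*

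1. *$F(0)-\inf F\le\mathrm{poly}\cdot D$, and for some $\epsilon_1=1/\mathrm{poly}$ the inequality $\|\nabla F\|\le\epsilon_1$ implies (4).*
2. *Each term is either* public*, meaning independent of the path, or a* table *attached to a hook $h$. A table has the form $\sum_{q\in\{0,\dots,D\}^r}\omega_q\phi_q$. The functions $\phi_q$ are public, share the table's feature map, and have supports that overlap at most $C$ times.*
3. *An entry $\omega_q$ is zero unless $\rho_hq=p_j$ for a visit $j$ of $h$. In that case it is a sign determined by $j$ and the table.*
4. *The Hessian of $\phi_q$ is bounded by $\mathrm{poly}\cdot\Gamma_h$, and that of a public term by $\mathrm{poly}\cdot\max_h\Gamma_h$. For $r=3$, the same bounds hold for their gradients.*

See Appendix B for the proof. A *cell* is a table together with an index $q$.

### 3.2 Algorithm design

The estimators of [Z] spend $\Theta(d)$ values on every sampled gradient. Under Assumption 3, all gradients of $f_i$ lie in one subspace of dimension at most $r$, which can be learned when needed.

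**Gradient routine.** Keep a list of vectors for each $i$, initially empty, with span $W_i$. To estimate $\nabla f_i(x)$:

1. Take forward differences along an orthonormal basis of $W_i$, and along one uniform unit vector of $W_i^\perp$ if that space is nonzero.
2. If the extra difference is at most a threshold $\tau_1$ in absolute value, or is not needed, return the estimated projection onto $W_i$.
3. Otherwise estimate all $d$ partial derivatives, add that vector to the list, and return it.

We use this routine in a normalized form of PAGE (Li et al., 2021), with a batch size that grows with the gradient estimate.

**Algorithm 1.** Set $c_0=1/200$, $\eta=c_0\epsilon/(L_0+L_1\epsilon)$ and $K=\lceil\Delta/(c_0\eta\epsilon)\rceil$. Let $x_0=0$, and let $v_0$ be the average of all $n$ estimated gradients. For $t=0,\dots,K-1$:

1. Set $x_{t+1}=x_t-\eta v_t/\|v_t\|$, with no move if $v_t=0$.
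2. With probability $n^{-1/2}$, compute $v_{t+1}$ from all $n$ losses.
3. Otherwise draw $b_t=\lceil\sqrt n\,(2+\|v_t\|/\epsilon)\rceil$ indices independently. Obtain $v_{t+1}$ by adding to $v_t$ their average estimated gradient change from $x_t$ to $x_{t+1}$.

Return a uniform element of $x_0,\dots,x_{K-1}$. Appendix E specifies the tolerances and a query cutoff.

### 3.3 Complexity analysis

We first couple two paths so that a given cell is unlikely to be used by the second path after they part.

**Lemma 3.** *There is a pair of paths $\gamma,\gamma'$, each with the law above, and there are sets of cells $\mathcal D,\mathcal D'$, with the following properties.*

1. *The pairs $(\gamma,\mathcal D)$ and $(\gamma',\mathcal D')$ are exchangeable.*
2. *The table entries agree outside $\mathcal D\cup\mathcal D'$.*
3. *$\|p_N-p_N'\|>2R\rho_N$ with probability at least $0.9$.*
4. *Given $\gamma$, each cell of hook $h$ belongs to $\mathcal D'$ with probability at most $\mathrm{poly}/(D\Gamma_h^2)$.*

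Next we make the entries expensive to read, while keeping the objective equal to $F$.

- **Finite sum ($r=2$).** Let $n'=\lfloor n/n_0\rfloor\ge1$ and $\nu=\sqrt{n'}$. Make $n'$ copies of every term, multiply them by $n/n'$, and pad with zero losses. In copy $a$ of a table, replace each entry $\omega$ by $\omega+\nu(g_a-\bar g)$. Here $g_1,\dots,g_{n'}$ are independent standard Gaussians with average $\bar g$, drawn separately for each cell.
- **Expectation ($r=3$).** Fix $\nu\ge2D$. A sample is $n_0$ times a uniformly chosen term. If this term is a table of hook $h$, replace its entries independently by variables in $\{\pm\nu/\Gamma_h\}$ with the original entries as means.

**Lemma 4.** *In either model, an algorithm that outputs a point satisfying (4) with overall probability at least $0.65$ needs $\nu^2D/\mathrm{poly}$ strong queries.*

Appendix C proves both lemmas. Rescaling, in Appendix D, gives the main results.

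**Theorem 1** (finite sum, two features). *Suppose*

$$T\ge C,\qquad d\ge C\log^2T,\qquad C\log^3T\le n\le T^2/\log^CT.$$

*Solving (1) under Assumptions 1–3 with $r=2$ requires at least*

$$\frac{\sqrt n\,L_0\Delta}{\epsilon^2\log^CT}$$

*strong queries.*

**Theorem 2** (expectation, three features). *Suppose $T\ge\kappa\ge C$ and $d\ge C\log^2\kappa$. Solving (2) under Assumptions 1–4 with $r=3$ requires at least*

$$\frac{\sigma_0\min\{L_0\Delta,\sigma_0^2\}}{\epsilon^3\log^C\kappa}$$

*strong queries.*

The next result identifies the cost of having only function values.

**Theorem 3** (finite sum, value oracle). *Under Assumptions 1–3, Algorithm 1 solves (1) with*

$$O\Big(rdn+r\sqrt n\Big(\frac{L_0\Delta}{\epsilon^2}+\frac{L_1\Delta}{\epsilon}\Big)\Big)$$

*values. If $n,T\ge C$, every algorithm needs $cn\min\{d,n,T\}$ values, already for $r=1$.*

*Consequently, fix $r\ge2$ and suppose $T\ge C$, $L_1\epsilon\le L_0$, $n\ge C\log^3T$ and $C\log^2T\le d\le\min\{n,T\}$. Then the optimal number of values is $dn+\sqrt n\,T$, up to powers of $\log T$.*

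The combination $L_0\epsilon^{-2}+L_1\epsilon^{-1}$ also appears in the first-order bounds of Liang and Luo (2026). Finally, the feature counts in Theorems 1 and 2 are the smallest possible.

**Theorem 4** (one feature fewer). *Let $L_1=0$ and $T\ge2$, and use the strong oracle.*

1. *Under Assumptions 1–3 with $r=1$, problem (1) can be solved with $O(n\sqrt T\log T)$ queries.*
2. *Under Assumptions 1–4 with $r=2$ and $\kappa\ge2$, problem (2) can be solved with $O(d\kappa^2\log^C(\kappa T))$ queries.*

Appendices E and F prove Theorems 3 and 4.

## 4 Conclusion

For worst-case smooth losses in the ranges stated above, the exponents of variance reduction are forced by two features in finite sums and by three in expectations. In finite sums, a bounded number of features does remove the dimension from the leading zeroth-order term.

These are query bounds in exact arithmetic. Algorithm 1 uses very small finite differences, and the methods of Theorem 4 are not computationally efficient. We have not determined the logarithmic factors, or the optimal dependence on $d$ in the expectation case.

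## A Stationary points of the rope function

### A.1 Auxiliary facts

**Amplitudes.** Unfolding its definition, $M_j$ is twice the total weight of certain visits in the subtree of its node. All visits in a subtree of height $k$ have total weight at most $5(k+1)4^k$. Hence

$$2w_j\le M_j\le20mw_j.\tag{5}$$

Collecting the coefficient of each $\varsigma_j$ also gives $\sum_jA_j=2S$.

The derivative $\varsigma_j'$ is supported in $I_j=[t_j-\rho_j/8,\,t_{j+1}+\rho_j/8]$. This interval extends at most a quarter of the way into a neighboring slot $[t_l,t_{l+1}]$. Thus only consecutive intervals meet.

On $I_j\cap I_{j+1}$ we have $\varsigma_j\ge23/32$ and $\varsigma_{j+1}\le9/32$. Therefore

$$A_j\ge0\text{ everywhere},\qquad A_j\ge w_j\varsigma_j\text{ on }I_j.\tag{6}$$

**Separation.** At height $k\ge1$, every $i_j$ is a multiple of $4^{k-1}$, and each multiple occurs at most twice. At height zero the $i_j$ are distinct. So two visits of one hook satisfy $|i_j-i_{j'}|\ge12Rw_h$.

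Let $\iota(t)$ interpolate $\iota(t_j)=i_j$ linearly and be constant outside $[0,t_N]$. It is 1-Lipschitz. On the support of $A_j$ it lies in $[i_j-1,\,i_j+w_j+2]$, so $|\iota(t)-i_j|\le3w_j$ there. For distinct visits of one hook, it follows that

$$\operatorname{dist}(\operatorname{supp}A_j,\operatorname{supp}A_{j'})\ge6w_h,\qquad |(p_j-p_{j'})_1|\ge5R\rho_h.\tag{7}$$

**Rope lengths.** Put $\bar\gamma(t)=\gamma_{\iota(t)}$, interpolating the path linearly. On the support of $A_j$, (7) gives

$$|\iota(t)-i_j|\le\min\{|t-t_j|,3w_j\}\le\delta_{h(j)}(t).$$

Consequently

$$\|p_j-\bar\gamma(t)\|_\infty\le\ell_{h(j)}(t)\ \text{ on }\operatorname{supp}A_j,\qquad \|\bar\gamma(t)\|_\infty\le\ell_0(t).\tag{8}$$

We also have $\ell_{h(j)}+1\le6\rho_j$ on $I_j$, and $|\ell_h'|\le1$ and $|\ell_h''|\le C$ everywhere.

### A.2 Proof of Lemma 1

Suppose $\|\nabla G(t,y)\|\le\epsilon_0$.

**Step 1: all forces are small.** Put $Y_0=\bar\gamma(t)$. Put $Y_h=p_j$ if $A_j(t)>0$ for a visit $j$ of $h$, and $Y_h=Y_0$ otherwise. There is at most one such visit, by (7).

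For $h\ge1$, let $g_h$ and $q_h$ be the gradients in $y_h$ of its peg terms and its rope term. Let $g_0$ be the gradient in $y_0$ of $\lambda\mathrm{Ro}(y_0,\ell_0)$.

Fix one coordinate, and let $s_h\in\{0,\pm1\}$ be the sign of $y_h-Y_h$ in that coordinate. Radial monotonicity of $\beta$ and (8) give $s_hg_h=|g_h|$ for all $h\ge0$.

If $q_h>0$, then $y_h-y_0>\ell_h\ge Y_h-Y_0$, so $s_h\ge s_0$. The case $q_h<0$ is symmetric. Hence

$$\sum_{h\ge0}s_h\,\partial_{y_h}G=\sum_{h\ge0}|g_h|+\sum_{h\ge1}q_h(s_h-s_0)\ge\sum_{h\ge0}|g_h|.$$

Every coordinate of every $g_h$ and $q_h$ is therefore at most $(H+2)\epsilon_0$ in absolute value. Taking this below $\lambda$, we obtain

$$\|y_h-y_0\|_\infty\le\ell_h+1,\qquad\|y_0\|_\infty\le\ell_0+1.\tag{9}$$

**Step 2: neighboring hooks agree.** Write $z_j=(y_{h(j)}-p_j)/\rho_j$ and $\beta_j=\beta(z_j)$. Let $\delta=c/m$ for a sufficiently small $c$. Call visit $j$ *moving* if $\rho_j\varsigma_j'(t)\ge\delta$.

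Since $\varsigma\ge0$ has bounded second derivative, $(\varsigma')^2\le C\varsigma$. By (6), a moving visit has $A_j\ge c\delta^2\rho_j$. Then (3) gives

$$\|g_{h(j)}\|\ge c\delta^2\beta_j\|z_j\|.$$

For a suitable $\epsilon_0=1/\mathrm{poly}$, Step 1 yields $\beta_j\|z_j\|\le\delta^2$. Each moving visit is thus either *caught*, meaning $\|z_j\|\le\delta$, or *missed*, meaning $\beta_j\le\delta$.

Suppose two consecutive visits $j,j'$ are moving and $j$ is caught. By (9),

$$\|y_{h(j')}-p_{j'}\|_\infty\le6\rho_{j'}+6\rho_j+\rho_j+(\rho_j+\rho_{j'}+1)\le24\rho_{j'}.$$

Thus $\|z_{j'}\|<50$ and $\beta_{j'}\ge1/2$, so $j'$ is caught too. The moving visits are therefore all caught or all missed.

Similarly, $p_1=0$ and (9) give $\|z_1\|_\infty\le10$ for $t\in I_1$. Hence $\beta_1\ge1/2$ there.

**Step 3: the clock derivative.** The ropes contribute at most $r\lambda(H+1)\le0.03$ to $|\partial_tG|$. Since $A_j'\le M_j\varsigma_j'$ and $\sum_jA_j'=2S'$,

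$$\partial_tG\ge S'+E'-\sum_jM_j\varsigma_j'\beta_j-0.03,\tag{10}$$

$$\partial_tG\le-S'+E'+\sum_jM_j\varsigma_j'(1-\beta_j)+0.03.\tag{11}$$

Suppose $t\in[t_l,t_{l+1}]$ with $1\le l\le N$. Then $l$ is moving and $S'\ge\frac78w_l/\rho_l\ge\frac78$. At most two visits contribute to the sums, and each has $M_j/\rho_j\le80m\,w_l/\rho_l$ by (5).

- If all moving visits are missed, the sum in (10) is at most $Cm\delta\,w_l/\rho_l\le S'/2$. Also $l\ne1$, so $E'\ge0$. Then $\partial_tG>0.4$, a contradiction.
- If all are caught, the sum in (11) is at most $S'/2$. Then $\partial_tG<-0.4$ unless $E'>0$. This forces $l=N$, and (4) follows.

If $t<0$, then $M_1=2w_1$ gives

$$\partial_tG\le w_1\varsigma_1'(1-2\beta_1)-2+0.03<-1,$$

which is impossible. If $t>t_{N+1}$, then $E'=2$, and (10) forces $\beta_N>0$. This again gives (4). ∎

## B Proof of Lemma 2

Fix a hook $h$ and drop its subscript. Use the scaled variables $s=t/\rho$ and $z=y_h/\rho$. Put

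$$a(s)=w^{-1}\sum_{h(j)=h}A_j(\rho s).$$

This function and its first two derivatives are $O(m)$.

**Step 1: label the pegs.** Choose fixed codewords $\mathbf c_j\in\{\pm1\}^B$, with $B=O(m)$, such that $|\langle\mathbf c_j,\mathbf c_{j'}\rangle|\le B/4$ for $j\ne j'$. They exist by Hoeffding's inequality and a union bound.

By (7), there is a public smooth map $\theta(s)\in[-1,1]^B$ that equals $\mathbf c_j$ whenever $h(j)=h$ and $\rho s\in\operatorname{supp}A_j$. Its coordinates can be taken to have bounded first and second derivatives.

Let $b(z)=b_0(z)-b_0(z-2Re_1)$. Then $b=\partial_1\bar b$ for a compactly supported $\bar b$. Define

$$\Phi(z)=\sum_{h(j)=h}\mathbf c_j\,\bar b(z-p_j/\rho),\qquad \psi=\partial_1\Phi.$$

The summands have disjoint supports by (7).

Suppose $\theta=\mathbf c_j$. Then $\langle\theta,\psi\rangle/B$ equals $b(z-p_j/\rho)$ on the support of summand $j$, and is at most $1/4$ elsewhere. The peg terms of this hook therefore sum to

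$$-w\,a(s)\,\chi\big(\langle\theta(s),\psi(z)\rangle/B\big).\tag{12}$$

**Step 2: add auxiliary variables.** Put $\alpha=1/20$ and $\kappa_0=1/(B(1+\alpha^2))$. Define

$$\Psi(s,\zeta)=-\frac{a(s)}{\Lambda}\chi\Big(\frac{\zeta}{\alpha B}\Big).$$

Choose $\Lambda=\mathrm{poly}\ge1$ so that $\Psi$ and its partial derivatives of order at most two are bounded by $\kappa_0/100$. As in Lasry and Lions (1986), let

$$\Psi^*(s,\zeta)=\max_{\zeta'}\big[\Psi(s,\zeta')-\kappa_0(\zeta-\zeta')^2\big].$$

The maximand is strongly concave. By the implicit function theorem, $\Psi^*$ is $C^2$ and obeys the same bounds with $\kappa_0/50$. Moreover,

$$\min_\zeta\big[\kappa_0(\zeta-\zeta_0)^2+\Psi^*(s,\zeta)\big]=\Psi(s,\zeta_0).\tag{13}$$

Indeed, choosing $\zeta'=\zeta_0$ gives one inequality. Equality holds at $\zeta=\zeta_0-\partial_\zeta\Psi(s,\zeta_0)/(2\kappa_0)$, where $\zeta_0$ is the maximizer.

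For $v,v'\in\mathbb R^B$, set

$$Q=\sum_{l=1}^B\big[(v_l-\psi_l)^2+(v_l'-\alpha\theta_lv_l)^2\big]+\Psi^*\Big(s,\sum_lv_l'\Big).$$

This function is 1-strongly convex in $(v,v')$. If $a(s)=0$, its minimum is zero.

Otherwise all $\theta_l^2=1$. The minimum of the quadratic part subject to $\sum_lv_l'=\zeta$ is then $\kappa_0(\zeta-\alpha\langle\theta,\psi\rangle)^2$. By (13), in both cases $\Lambda w\min_{v,v'}Q$ equals (12).

**Step 3: split into terms with few features.** Omitting the index $l$, each bracket in $Q$ is

$$v^2+v'^2+\psi^2-2v\psi+\alpha^2\theta^2v^2-\frac{\alpha\theta}2\big[(v+v')^2-(v-v')^2\big].$$

Put $J=3m$ and $U=10J$. Form $\tilde Q$ by making three replacements.

- Replace the first two squares by a smooth even convex function that equals the square on $[-U,U]$, has slope at most $4U$, and has bounded second derivative.
- Replace the last three squares of $v$ and $v\pm v'$ by a smooth function that equals the square on $[-2U,2U]$. Choose it bounded by $CU^2$, with slope at most $5U$ and bounded second derivative.
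- Replace $v_l\psi_l(z)$ by

$$\frac1\mu\sum_{0<|i|\le J}a_i\,\Phi_l(z+i\mu v_le_1),\qquad a_i=\frac{(-1)^{i+1}(J!)^2}{i\,(J-i)!\,(J+i)!}.\tag{14}$$

The $a_i$ are the central difference weights. They satisfy $|ia_i|\le1$ and $\sum_ia_iP(i)=P'(0)$ for every polynomial $P$ of degree at most $2J$.

The standard bump $b_0$ is of Gevrey class two, so its partial derivatives of order $J$ are bounded by $C^J(J!)^2$. Differentiate (14) once, and expand the translated functions to degree $J-1$. The polynomial parts give exactly the gradient of $v_l\psi_l$. For $|v_l|\le U$, the remainder is at most

$$\frac{CJ}\mu\,(CJ^2\mu U)^J.$$

Taking $\mu=c/(J^2U)$ makes this at most $\mathrm{poly}\cdot8^{-m}$.

Define $F$ from $G$ by replacing (12), for every hook, by $\Lambda w\tilde Q$. The new coordinates are $\rho v$ and $\rho v'$.

The terms $\psi_l^2$ and the summands of (14) are tables with $r$ features. For $\psi_l^2$, this uses the disjoint supports in Step 1. All other terms, including each coordinate of each rope, are public and have at most two features.

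There are $O(m)$ hooks, each with $O(m)$ new variables and $O(m^2)$ terms. Scaling multiplies gradients by $\Lambda w/\rho$ and Hessians by $\Lambda w/\rho^2$. This proves the counts and parts 2–4.

Apart from nonnegative terms that are $O(1)$ at the origin, every term is bounded by $\mathrm{poly}\cdot D$. This proves the gap bound.

**Step 4: transfer stationarity.** Suppose $\|\nabla F\|\le\epsilon_1<1$. If some $v_l$ or $v_l'$ exceeded $U$ in absolute value, its convex term would have slope at least $2U$. The other terms of $\tilde Q$ have total slope at most

$$5\alpha^2U+5\alpha U+4J+1\le U$$

in that variable. This is impossible, since $\Lambda w/\rho\ge1$. So all auxiliary variables lie in $[-U,U]$.

On this box, replacing every $\tilde Q$ by $Q$ changes $\nabla F$ by at most $\mathrm{poly}\cdot4^m8^{-m}$. This is below $\epsilon_1=1/\mathrm{poly}$ for large $m$.

By strong convexity, $(v,v')$ is then within $2\epsilon_1\rho/(\Lambda w)$ of the minimizer of $Q$. The Hessian of $Q$ is bounded by $\mathrm{poly}$ on the intervening segment. Moving to these minimizers changes the full gradient by at most $\mathrm{poly}\cdot\epsilon_1$.

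The envelope theorem and Step 2 now give $\|\nabla G\|\le\mathrm{poly}\cdot\epsilon_1$. Choose $\epsilon_1$ so that Lemma 1 applies. ∎

## C Information bounds

### C.1 Proof of Lemma 3

Call $\tau\in\{0,\dots,D-1\}$ *good* if, for every $1\le k\le m$, the next multiple of $4^k$ strictly after $\tau$ is at least $4^k/(2m)$ away. Each $k$ excludes at most a fraction $1/(2m)$ of the values, so at least half are good.

Choose a good $\tau$ uniformly. Obtain $\gamma'$ by resampling every $V_u$ whose leaves all come after $\tau$. The paths agree up to index $\tau$.

Let $\mathcal D$ and $\mathcal D'$ consist of the cells occupied by pegs with $i_j>\tau$ in the respective instances. Parts 1 and 2 follow.

Condition on $\tau$ and the original vectors $V_u$. Any $a$ consecutive leaves contain all leaves of some subtree with at least $a/8$ leaves. The resampled vector at its root shows that

$$\gamma'_{\tau+a}\text{ has density at most }(Cm/a)^r.\tag{15}$$

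Since $D-\tau\ge D/(2m)$ and $\rho_N\le\sqrt D$, part 3 holds for large $m$.

Now fix a cell $q$ of a hook with parameters $w,\rho$. Put $X_\tau=|(\gamma_\tau)_1-\rho q_1|$. A visit of this hook with $a=i_j-\tau>0$ has $a\ge w/(8m)$, because $\tau$ is good. Its peg can occupy the cell only if $X_\tau\le a+\rho$. Together these imply

$$a\ge\frac{X_\tau+w}{17m}.$$

The possible values of $a$ are at least $w$ apart, by Section A.1. Summing (15) over them gives

$$\Pr(\text{cell}\in\mathcal D'\mid\gamma,\tau)\le\frac{\mathrm{poly}\cdot\rho^r}{w\,(X_\tau+w)^{r-1}}.$$

The numbers $(\gamma_\tau)_1$ are at least $1/2$ apart, so

$$\sum_\tau(X_\tau+w)^{1-r}\le Cm\,w^{2-r}.$$

Averaging over $\tau$ gives the bound $\mathrm{poly}\cdot\rho^rw^{1-r}/D$. For both choices of $r$, we have $\rho^rw^{1-r}=\Gamma_h^{-2}$. ∎

### C.2 Proof of Lemma 4

Fix the algorithm's random seed. In the expectation case, also fix the terms selected by the samples, which are independent of the path.

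By Lemma 2, a strong query can be answered by reading at most $C$ noisy entries. We give these entries to the algorithm. Given the path, different cells have independent noise.

**The price of a read.** We assign each new read a price. It bounds $\int(\sqrt k-\sqrt{k'})^2$, where $k,k'$ are the conditional laws of the read under any two values of the true entry.

In the expectation case, both outcome probabilities lie in $[1/4,3/4]$ and change by at most $\Gamma_h/\nu$. The price $2\Gamma_h^2/\nu^2$ suffices.

In the finite-sum case, the copies within a cell are exchangeable. Given the earlier values, the $l$-th new value is Gaussian, with

$$\text{mean }\ \frac{n'\omega-\sum\text{earlier values}}{n'-l+1},\qquad\text{variance }\ \nu^2\Big(1-\frac1{n'-l+1}\Big).$$

For $l\le n'/2$, changing $\omega$ changes the mean by at most 4, and the variance is at least $\nu^2/2$. The price $8/\nu^2$ suffices. At the next read we reveal the entire cell, at price 2.

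In both models, the first $l$ reads of a cell cost at most $12l\Gamma_h^2/\nu^2$ in total.

**Comparing two instances.** Fix a pair from Lemma 3. Let $a,a'$ be the densities of the history under the two instances, and put

$$Z=\int\frac{aa'}{a+a'}.$$

Initially $Z=1/2$. If the next read has conditional densities $k,k'$, direct expansion gives

$$\frac{aa'}{a+a'}-\int\frac{aa'kk'}{ak+a'k'}=\frac{a^2a'^2}{(a+a')^2}\int\frac{(k-k')^2}{ak+a'k'}.$$

Since $ak+a'k'\ge\frac{aa'}{a+a'}(k+k')$, this is at most

$$2\min\{a,a'\}\int(\sqrt k-\sqrt{k'})^2.$$

It vanishes for a cell outside $\mathcal D\cup\mathcal D'$. Bound the minimum by $a$ for cells of $\mathcal D'$, and by $a'$ for cells of $\mathcal D$. At termination,

$$\tfrac12-Z\le2\,\mathbb E_\gamma[\text{price paid in }\mathcal D']+2\,\mathbb E_{\gamma'}[\text{price paid in }\mathcal D].$$

Given $\gamma$, the run on its instance is independent of $\mathcal D'$. If the algorithm makes at most $N_Q$ queries, parts 1 and 4 of Lemma 3 therefore give

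$$\mathbb E[1-2Z]\le\frac{\mathrm{poly}\cdot N_Q}{\nu^2D}.\tag{16}$$

This remains true after averaging over the fixed randomness.

Cauchy–Schwarz gives $\mathrm{TV}^2\le1-2Z$, where $\mathrm{TV}$ is the total variation distance between the final histories. By Lemma 3, the two target sets (4) are disjoint with probability at least $0.9$. Thus

$$2(0.65)\le1+\mathbb E[\mathrm{TV}]+0.1.$$

Hence $\mathbb E[1-2Z]\ge0.04$, and (16) proves the lemma. ∎

## D Proofs of Theorems 1 and 2

Suppose the constructed losses are $L'$-smooth and the gap is at most $\Delta'$. Replace each loss $g$ by

$$x\longmapsto\frac{\epsilon\ell}{\epsilon_1}\,g(x/\ell),\qquad\ell=\frac{\epsilon L'}{\epsilon_1L_0}.$$

The new losses are $L_0$-smooth. Gradients are multiplied by $\epsilon/\epsilon_1$, so an $\epsilon$-stationary point yields a point satisfying (4). The new gap is at most $\Delta$ provided

$$L'\Delta'/\epsilon_1^2\le T.\tag{17}$$

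Additional coordinates are left unused.

**Theorem 1.** We will have $m\le\log T$, so the hypotheses provide enough coordinates and losses.

With probability at least $0.99$, all Gaussian perturbations satisfy $|g_a-\bar g|\le C\sqrt{m+\log n}$. On this event we may take $L'=\mathrm{poly}\cdot\sqrt{n(m+\log n)}$. Since $n\le T^2$, condition (17) follows from

$$\sqrt n\,4^m\log^{C_1}T\le T$$

for an absolute constant $C_1$. Choose the largest such $m$. It is sufficiently large when the constant in the theorem is sufficiently large.

A solver succeeds on this random instance with probability at least $0.99\cdot\frac23>0.65$. As $\nu^2\ge n/(2n_0)$, Lemma 4 requires at least $nD/\mathrm{poly}\ge\sqrt n\,T/\log^CT$ queries. ∎

**Theorem 2.** Every sample has gradient and Hessian bounded by $\mathrm{poly}\cdot\nu$. For $m\le\log\kappa$, all requirements therefore follow from

$$\nu\log^{C_1}\kappa\le\kappa,\qquad4^m\nu\log^{C_1}\kappa\le T,\qquad2\cdot4^m\le\nu.$$

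Take $\nu=\kappa/\log^{C_1+1}\kappa$ and the largest permitted $m$. It is sufficiently large because $T\ge\kappa\ge C$. Lemma 4 requires at least

$$\frac{\nu^2D}{\mathrm{poly}}\ge\frac{\kappa\min\{T,\kappa^2\}}{\log^C\kappa}$$

queries, which is the stated bound. ∎

## E Proof of Theorem 3

### E.1 Convergence with accurate gradients

First suppose every returned gradient has error at most $\tau_0=c_0\epsilon/(2K+1)$. Let $\bar v_t$ be computed from exact gradients, using the same points, indices and refreshes. Then $\|v_t-\bar v_t\|\le c_0\epsilon$. Write

$$e_t=\bar v_t-\nabla f(x_t),\qquad G_t=\|\nabla f(x_t)\|,\qquad u_t=2\epsilon+\|v_t\|,\qquad p=n^{-1/2}.$$

The choice of $\eta$ gives

$$\eta(L_0+L_1G_t)\le c_0(\epsilon+G_t)\le c_0(u_t+\|e_t\|).$$

The exact minibatch difference is conditionally unbiased, so

$$\mathbb E_t\|e_{t+1}\|^2\le(1-p)\|e_t\|^2+\frac{2c_0^2(u_t^2+\|e_t\|^2)}{b_t}\le\Big(1-\frac p2\Big)\|e_t\|^2+2c_0^2p\epsilon u_t.$$

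Let $U=\sum_{t<K}\mathbb Eu_t\ge2K\epsilon$. Summing from $e_0=0$ gives $\sum_{t<K}\mathbb E\|e_t\|^2\le4c_0^2\epsilon U$. By Cauchy–Schwarz, $\sum_{t<K}\mathbb E\|e_t\|\le2c_0U$.

Assumption 1 also gives

$$\frac{f(x_{t+1})-f(x_t)}\eta\le-\|v_t\|+c_0\epsilon+\|e_t\|+\frac{c_0}2(u_t+\|e_t\|).$$

Sum this inequality and use $\Delta/\eta\le c_0K\epsilon$. We obtain $\sum_{t<K}\mathbb E\|v_t\|\le4c_0U$, and hence $U\le3K\epsilon$. Therefore

$$\frac1K\sum_{t<K}\mathbb EG_t\le19c_0\epsilon<\frac\epsilon{10}.$$

The output is $\epsilon$-stationary with probability at least $0.9$.

The expected number of gradient calls is at most $n+9K\sqrt n$. We stop after $N_0=\lceil10(n+9K\sqrt n)\rceil$ calls, which loses probability at most $0.1$.

### E.2 Cost of the gradient routine

A step of length $\eta$ against the exact gradient shows that $G_0\le2\Delta/\eta+\epsilon$. Also $\epsilon+G_{t+1}\le(1+c_0)(\epsilon+G_t)$. We thus know a finite bound on the local smoothness constants at all possible iterates. Forward differences can therefore achieve any prescribed accuracy.

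One preliminary coordinate pass, costing $n(d+1)$ values, bounds all $\|\nabla f_i(0)\|$. Together with smoothness, it gives a known bound $\bar G$ on all $\|\nabla f_i(x_t)\|+1$.

Compute each directional derivative and each vector estimate with error at most $\tau_2\le\min\{1,\tau_0/2,\tau_1/4\}$.

If a returned vector has error greater than $\tau_0$, the omitted part of the gradient has norm at least $\tau_0/2$. Its inner product with the random direction is nevertheless at most $2\tau_1$ in absolute value. This has probability at most $C\sqrt d\,\tau_1/\tau_0$. Choose $\tau_1$ to make it at most $1/(10N_0)$.

Couple the run with one in which inaccurate answers are replaced by exact gradients. Section E.1 then gives success probability at least $0.7$.

Each stored vector is at distance at least $\tau_1/2$ from the earlier span, and within $\tau_2$ of the feature subspace. Suppose $r+1$ vectors were stored. The product of the singular values of the matrix with these columns would give

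$$(\tau_1/2)^{r+1}\le(r+1)^{(r+1)/2}\,\bar G^{\,r}\tau_2.$$

Choose $\tau_2$ small enough to exclude this. Each loss then needs at most $r$ full estimates, and each call needs at most $r+2$ further values. The total is $O(rdn+rN_0)$, as claimed.

### E.3 The additive lower bound

By ignoring coordinates, we may assume $d\le\min\{n/4,cT\}$.

Take $n_1=\lfloor n/2\rfloor$ linear losses $\langle g_i,x\rangle$. The $g_i\sim\mathcal N(0,s^2I)$ are independent, with $s^2n_1d/n^2=100\epsilon^2$. Add $\lfloor n/(2d)\rfloor$ copies of $L_0x_a^2/2$ for each coordinate $a$, and pad with zeros. Every loss has one feature, and

$$f(x)=\langle\bar g,x\rangle+\frac{\lambda_0}2\|x\|^2,\qquad\bar g=\frac1n\sum_ig_i,\qquad\lambda_0\ge\frac{L_0}{4d}.$$

By Markov's inequality, the gap is at most $\Delta$ with probability at least $0.99$ when $c$ is small.

Each value reveals at most one linear measurement of one $g_i$. After at most $n_1d/2$ adaptive queries, $\bar g$ is conditionally Gaussian with covariance $\Sigma$ satisfying $\operatorname{tr}\Sigma\ge50\epsilon^2$. For any output $x$, conditionally on the history,

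$$\Pr(\|\bar g+\lambda_0x\|\le\epsilon)\le e\,\mathbb E\,e^{-\|\bar g+\lambda_0x\|^2/\epsilon^2}\le\frac e{\sqrt{\det(I+2\Sigma/\epsilon^2)}}\le\frac e{\sqrt{101}}<0.3.$$

This proves the lower bound $cn\min\{d,n,T\}$.

Combine it with Theorem 1 when $n\le T^2/\log^CT$. For larger $n$, the term $n$ already dominates $\sqrt n\,T$ up to logarithms. ∎

## F Proof of Theorem 4

We use successive perturbations, as in the variational principle of Borwein and Preiss (1987). Put

$$J=\lceil\log_2(8T)\rceil,\qquad\lambda_1=\frac\epsilon{2J},\qquad\Delta_j=2^{-j}\Delta.$$

Start from $f^{(0)}=f$ and $x_0=0$. We maintain $f^{(j)}(x_j)-\inf f^{(j)}\le\Delta_j$.

The function $f^{(j+1)}=f^{(j)}+\lambda_1\|\cdot-x_j\|$ attains its minimum within distance $R_j=\Delta_j/\lambda_1$ of $x_j$. It suffices to minimize it on that ball to accuracy $\Delta_j/2$.

At the end, $f^{(J)}-f$ is $(\epsilon/2)$-Lipschitz. If $\|\nabla f(x_J)\|>\epsilon$, a step of length $\epsilon/(2L_0)$ against the gradient would decrease $f^{(J)}$ by more than $\epsilon^2/(8L_0)\ge\Delta_J$. This is impossible, so $x_J$ is $\epsilon$-stationary.

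**One feature.** Interpolate every loss linearly along its feature direction, with spacing $\sqrt{\Delta_j/L_0}$. The error on the ball is at most $\Delta_j/8$. Stage $j$ costs $O(n(1+J\sqrt{2^{-j}T}))$ queries. Summing over stages proves part 1.

**Two features.** We use multilevel sampling (Heinrich, 2001). Take each feature map $A$ to have orthonormal rows.

For $l\ge0$, let $F_l(x;\xi)$ be the loss after rounding $A(x-x_j)$ to the grid of spacing $2^{-l}R_j$. Put $F_{-1}(x;\xi)=f(x_j;\xi)$. On the ball,

$$|F_l(x;\xi)-f(x;\xi)|\le\sigma_02^{-l}R_j,\qquad|F_l-F_{l-1}|\le3\sigma_02^{-l}R_j.$$

For one sample, $O(4^l)$ queries determine $F_l-F_{l-1}$ on the whole ball. Stop at the first level $l_*$ with $\sigma_02^{-l_*}R_j\le\Delta_j/16$. Then $2^{l_*}=O(J\kappa)$.

Choose a net of the ball with mesh $\Delta_j/(4(\sigma_0+\epsilon))$ and log-cardinality $O(d\log(J\kappa))$. At level $l$, average the increments of

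$$\lceil C4^{-l}d\kappa^2\log^C(\kappa T)\rceil$$

fresh samples. By Hoeffding's inequality and a union bound, every level has error at most $\Delta_j/(16(l_*+1))$ throughout the net, except with probability $1/(3J)$.

On this event, the sum of the averages approximates $f-f(x_j)$ to within $\Delta_j/8$ on the net. Minimize the resulting approximation of $f^{(j+1)}$ over the net. The estimation loses at most $\Delta_j/4$, and the net loses at most another $\Delta_j/4$.

Each level costs $O(d\kappa^2\log^C(\kappa T))$ queries. Summing over levels and stages, and enlarging $C$, proves part 2. ∎
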